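# Certifying Privacy from a Black Box: Sound and Tight Estimators for Exponentially Large Output Spaces

Claude

*Autonomous unpublished manuscript*

***Abstract*—A black-box test can refute a privacy claim by exhibiting an attack. Confirming a claim is harder. Known estimators either pay for the size of the output space, which is exponential in the output length, or trust that a classifier is nearly optimal.**

We give a black-box estimator for distributional differential privacy (DDP, or noiseless privacy) that does neither. It applies to independent real-valued rows with log-concave distributions, and its running time is polynomial in the *length* of the output. It is *sound for every mechanism*: with high probability, the reported curve δ(ε) lies above the true curve of the tested records. It is also *tight for every convex mechanism*, meaning one for which the inputs producing any given output form a convex set. This class contains rounded linear statistics, rankings, threshold tests, linear optimization, and all their adaptive compositions.

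If the tester may supply the noise and weight a record, the same guarantees hold for relative differential privacy. They then cover the Laplace and Gaussian mechanisms with rounded outputs, noisy max, and the Sparse Vector Technique.

The estimator rests on a dual of the link between privacy and Bayes classifiers found by Lu, Magdon-Ismail, Wei and Zikas. Every classifier bounds δ from below, and every *inverter* bounds it from above. Two lower bounds explain our hypotheses. Estimators that only see sampled outputs need exponentially many calls on convex mechanisms. All estimators need exponentially many calls if an output may come from two convex sets.

## I. Introduction

Differential privacy (DP) [2] is usually established by a proof written for one mechanism, which few designers of data analyses can supply. Distributional differential privacy (DDP) [3] draws its protection from the randomness of the data instead of added noise, and its proofs are harder still.

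Lu, Magdon-Ismail, Wei and Zikas [1] proposed to replace the proof with a black-box experiment. Their Eureka framework estimates the *DP-spectrum* δ(ε), the least δ that a mechanism achieves at each ε. It expresses δ(ε) through the risk of a Bayes classifier, and then trains a classifier on the mechanism's outputs. This gave the first black-box DDP estimator. Their aim was to let a non-expert confirm or refute a conjectured guarantee.

Refuting and confirming have different status in this approach. Any classifier gives a valid lower bound on δ. The upper bound is valid only if the classifier is nearly optimal. The convergence theorem used in [1] promises this beyond a sample size that depends on the unknown mechanism. Before that point, a mechanism with no privacy can look perfectly private. We therefore ask for three properties.

*Soundness* means that the estimator does not under-report δ, whatever the mechanism does. A user cannot be expected to check assumptions about a black box.

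*Tightness* means that it over-reports by at most a chosen α on a broad class of mechanisms.

*Efficiency* means time polynomial in the number $b$ of output bits. A histogram of outputs is sound and tight, but its cost is exponential in $b$.

### A. Our Contributions

We construct an estimator with all three properties (Theorem 6). To our knowledge it is the first. The starting observation is that a DDP tester generates the database itself. It knows one input behind each output that it sees, and it can search for others.

*a) Privacy as the loss of an inverter:* An inverter is a pair of generative models that guess the mechanism's random input from its output, one for each value of the protected record. We define a loss that can be measured by black-box calls, and show that δ(ε) is the minimum loss of an inverter (Theorem 5). A poor inverter can only make the mechanism look less private.

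*b) An efficient inverter:* For convex mechanisms we build a nearly optimal inverter from algorithms that sample convex sets. There are two obstacles.

First, a random walk must start from the true input, and an inverter that has seen the true input can cheat. For example, many separate regions of inputs for one record may lead to the same region for the other record, which is then counted many times. We compute from the true input a canonical point, the *anchor*, and treat it as part of the output. Publishing more is always sound. For a convex mechanism, almost all inputs with the same output have the same anchor, so almost nothing is lost.

Second, we must find an input that gives the same output under the other record. Such inputs may occupy an exponentially small and distant region. We reach it through a short sequence of dilations.

*c) DDP and relative DP:* Theorem 7 gives the DDP estimator, which only calls the mechanism on databases of its choice. For convex mechanisms with scalar rows it also finds the worst case over all $2^{2d}$ pairs of $d$-bit records, in time polynomial in $d$. Corollary 1 treats relative DP through a richer interface.

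*d) Limits:* Theorem 4 shows that no choice of classifier achieves the same result, and that tightness cannot extend from one convex set per output to two. Our results are theoretical. The polynomial has high degree, and we report no implementation.

## II. Related Work

We group earlier work by the access that it needs (Table I).

| | Access to the mechanism | Upper bound on δ | Cost for $b$-bit outputs |
|---|---|---|---|
| DP-Sniper [5] | Sampled outputs | None | Depends on the classifier |
| ADP-Estimator [6] | Sampled outputs | Always valid | Exponential in $b$ |
| Eureka [1] | Sampled outputs | Valid once the classifier converges | Exponential in the worst case |
| Monte Carlo accounting [13] | Likelihood ratios | Valid if these are correct | Polynomial |
| This work | Chosen inputs | Always valid, and tight if convex | Polynomial |

TABLE I: Methods for estimating privacy.

**Sampling methods.** Most black-box tools look only at outputs [1], [5], [6], [7]. The Bayes risk has no distribution-free rate of estimation [8]. Shi, Wang and Ma [9] study when privacy curves can be tested from finitely many samples. Our hypothesis concerns the map from inputs to outputs, and leaves the two output distributions unrestricted.

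**Methods that look inside the mechanism.** Randomness alignment [10] and coupling proofs [11] establish privacy by matching coins that give equal outputs. An inverter can be seen as a randomized alignment, found and checked without the code. Grey-box auditing [12] searches implementations for bugs. When output probabilities can be computed, δ is an expectation that can be sampled [13], [14].

**Techniques that we borrow.** Our weight $W$ multiplies an importance weight by a reciprocal one [15]. Obtaining one-sided bounds from a simulated exact posterior sample is the idea of bidirectional Monte Carlo [16] and AIDE [17]. Correct inverters were already known to yield estimates of statistical distance [18].

Our descent procedure is the self-reduction of Jerrum, Valiant and Vazirani [19], with shared random thresholds as in replicable algorithms [20], [21]. Requiring soundness always, and success under an assumption, follows testable learning [22]. The new ingredients are the anchors, the crossing procedure, and the estimator that they yield.

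## III. Preliminaries

Outputs lie in $\mathcal O=\{0,1\}^b$. We write $x_+=\max(x,0)$, TV for total variation distance, and $U_K$ for the uniform distribution on a set $K$. All maps are measurable. As is usual for sampling convex sets, algorithms use exact real arithmetic, and an oracle call costs one step.

### A. The DP-Spectrum

**Definition 1 (Spectrum).** For distributions $P,Q$ on $\mathcal O$ and $\varepsilon\ge0$, let
$$\delta_{P,Q}(\varepsilon)=\max_{S\subseteq\mathcal O}\big(P(S)-e^\varepsilon Q(S)\big).$$

The maximum is attained at $S=\{y:P(y)>e^\varepsilon Q(y)\}$. Hence
$$\delta_{P,Q}(\varepsilon)=\mathop{\mathbb E}_{y\sim P}\Big(1-e^\varepsilon\frac{Q(y)}{P(y)}\Big)_+=1-\sum_y\min\big(P(y),e^\varepsilon Q(y)\big).\tag{1}$$

A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\delta_{\mathcal M(D),\mathcal M(D')}(\varepsilon)\le\delta$ for all neighboring databases $D,D'$. Relative DP [1] requires this only for the pairs arising from a given set of databases.

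### B. Distributional Differential Privacy

We use the form of DDP for independent rows and no auxiliary information [1], [4].

**Definition 2 (DDP-spectrum).** Let $\pi$ be a distribution on databases with $n$ independent rows. Let $P_{i,x}$ be the distribution of $\mathcal M(D)$ when $D\sim\pi$ and row $i$ is then set to $x$. For a set $\mathcal R$ of triples $(i,x,x')$, let
$$\delta_{\mathcal R}(\varepsilon)=\max_{(i,x,x')\in\mathcal R}\delta_{P_{i,x},P_{i,x'}}(\varepsilon).$$

Taking all rows and all pairs of records gives the optimal DDP parameter for $\pi$.

### C. Convex Sets and Sampling

A point is *$r$-deep* in $K$ if the Euclidean ball of radius $r$ around it lies in $K$.

**Theorem 1 (Sampling [23], [24], [25]).** *There is a randomized algorithm that takes a membership oracle for a convex set $K\subseteq[0,1]^m$, numbers $r,\zeta\in(0,1)$, and a point that is $r$-deep in $K$. It returns a point whose distribution is within TV distance $\zeta$ of $U_K$, in time $\mathrm{poly}(m,\log(1/r),1/\zeta)$.*

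We call this algorithm *the sampler*. We always stop it at its time bound, so it terminates on any set and any starting point. When it is run on a subset of a box, a failure or an answer outside the box is replaced by the center of the box.

**Theorem 2 (Prékopa [26]).** *If $f(t,z)$ is log-concave, then so is $t\mapsto\int f(t,z)\,dz$.*

**Theorem 3 (Dvoretzky–Kiefer–Wolfowitz inequality [27]).** *With probability at least $1-2e^{-2R\gamma^2}$, the empirical distribution function of $R$ independent copies of a real random variable is everywhere within $\gamma$ of the true one.*

**Lemma 1 (Proof in Appendix B).** *If $K\subseteq[0,1]^m$ is convex, then the points of $K$ that are not $r$-deep have volume at most $2m^{3/2}r$.*

## IV. Convex Mechanisms: Motivation and Definition

We treat DDP and relative DP together. A parameter $t$ moves the protected record from one value to the other. A *seed* $z$ holds all the randomness, which for DDP consists of the other rows.

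**Definition 3 (Seeded mechanism).** Let $B\subseteq[0,1]^m$ be a convex set of volume at least $2^{-\ell}$, for which we can test membership and sample $U_B$. A *seeded mechanism* is any map $F:[0,1]\times B\to\mathcal O$. Its *slices* and output distributions are
$$K_t^y=\{z\in B:F(t,z)=y\},\qquad P_t(y)=\mathrm{vol}(K_t^y)/\mathrm{vol}(B).$$
Its spectrum is $\delta_F=\delta_{P_0,P_1}$.

An estimator may evaluate $F$ at points of its choice. We call it *passive* if it only chooses $t$ and sees $F(t,z)$ for a fresh hidden seed. The estimators of [1] are passive, since their classifier is shown only outputs.

**Definition 4 (Convex mechanism).** A mechanism is *convex* if the preimage of every output is a convex set.

Every pair $P,Q$ arises from a convex mechanism: take $B=[0,1]$ and let $F(t,z)$ be the $z$-quantile of $(1-t)P+tQ$. The next proposition gives more natural examples.

**Proposition 1 (Adaptive composition).** *Suppose a mechanism works in rounds. In each round it chooses a partition of its input space into convex sets, as an arbitrary function of what it has published so far. It then publishes which part contains its input. This mechanism is convex, and so is any injective recoding of its output.*

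*Proof.* The preimage of a transcript is the intersection of the parts that it names. □

For example, a round may publish an affine function rounded to a grid, or its comparison with a threshold. It may also publish the maximizer or the ranking of finitely many affine functions, with ties broken by index.

Seeds need not be uniform. Call a distribution *admissible* if, for every $\eta>0$, it is within TV distance $\eta$ of an affine image of a distribution with the following description.

- Its density is proportional to $e^{-V}$ on a convex set $B_0\subseteq[0,1]^{m_0}$, where $V$ is convex and $0\le V\le\Lambda$.
- We can sample it, evaluate $V$, and test membership in $B_0$.
- The costs of these operations, and the numbers $m_0$, $\Lambda$ and $\log(1/\mathrm{vol}B_0)$, are polynomial in the dimension and $1/\eta$.

Gaussian, Laplace, Gumbel and uniform distributions are admissible, by truncating the tails. So are products of admissible distributions.

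**Proposition 2 (Proof in Appendix B).** *A mechanism with an admissible seed can be rewritten, as a black box, in the form of Definition 3. Each $P_t$ changes by at most $\eta$ in TV distance, and convexity is preserved. The parameters $m,\ell$ and the expected overhead are polynomial in the dimension and $1/\eta$.*

Two birthday arguments show why we use chosen inputs and why we assume convexity.

**Theorem 4 (Proof in Appendix A).** *Let $\varepsilon\ge0$ and $\alpha<1/2$. Suppose an estimator returns $\delta_F(\varepsilon)$ to within $\alpha$, with probability at least $2/3$, for every $F$ in a class. It needs at least $\sqrt{2^b/6}$ calls in each of these cases:*

1. *The estimator is passive, and the class consists of the convex mechanisms.*
2. *The estimator is arbitrary, and the class consists of the mechanisms whose preimages are unions of at most two convex sets.*

## V. A Sound and Tight Estimator

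We first link the spectrum to inverters, for arbitrary mechanisms. We then construct an inverter for convex mechanisms and assemble the estimator.

### A. Relating δ to the Loss of an Inverter

**Definition 5 (Inverter).** An *inverter* $I$ for $F$ consists of:

- two *anchor maps* $A_0,A_1$ on $B$, each with finite range;
- for every output $y$ and anchor $a$, two probability densities $g_0^{y,a}$ and $g_1^{y,a}$ on $[0,1]^m$.

Its *loss* is $\mathcal L_I(\varepsilon)=\mathbb E(1-e^\varepsilon W)_+$, where $W$ is produced by the trial in Fig. 1.

> **Input:** A seeded mechanism $F$ and an inverter $I$.
> **Output:** A weight $W\ge0$.
> 1) Draw $z\sim U_B$. Set $y=F(0,z)$ and $a=A_0(z)$.
> 2) Draw $z'\sim g_1^{y,a}$.
> 3) If $z'\in B$, $F(1,z')=y$ and $A_1(z')=a$, output $W=g_0^{y,a}(z)/g_1^{y,a}(z')$. Otherwise output $W=0$.

Fig. 1: One trial of an inverter.

**Theorem 5 (Privacy in terms of inverters).** *For every seeded mechanism $F$ and every $\varepsilon\ge0$,*
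$$\delta_F(\varepsilon)=\min_I\mathcal L_I(\varepsilon).$$

*Proof.* Fix an inverter and a pair $(y,a)$. For $i\in\{0,1\}$, let $E_i=\{z\in K_i^y:A_i(z)=a\}$. The density of $z'$ cancels the denominator of $W$, so
$$\mathbb E\big[W\,\mathbf 1\{z\in E_0\}\big]=\frac1{\mathrm{vol}B}\int_{E_0}g_0^{y,a}(z)\,dz\cdot\mathrm{vol}\big(E_1\cap\{g_1^{y,a}>0\}\big)\le\frac{\mathrm{vol}E_1}{\mathrm{vol}B}.$$
Summing over all anchors and all outputs in a set $S$ gives $\mathbb E[W\,\mathbf 1\{y\in S\}]\le P_1(S)$. Therefore
$$P_0(S)-e^\varepsilon P_1(S)\le\mathbb E\big[(1-e^\varepsilon W)\,\mathbf 1\{y\in S\}\big]\le\mathcal L_I(\varepsilon).$$

For equality, let both anchor maps be the same constant. Let $g_i^{y,a}$ be uniform on $K_i^y$ whenever this slice has positive volume. Then $W=P_1(y)/P_0(y)$ almost surely, and (1) applies. □

The next lemma bounds the excess loss of an imperfect inverter. Write $\rho(y)=P_1(y)/P_0(y)$.

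**Lemma 2.** *Fix an inverter, an output $y$ with $P_0(y),P_1(y)>0$, and an anchor $a$. For $i\in\{0,1\}$, let $U_i=U_{K_i^y}$ and*
$$e_i=\Pr_{z\sim U_i}[A_i(z)\ne a],\qquad d_i=\mathrm{TV}(g_i^{y,a},U_i).$$
*Then for every $\varepsilon\ge0$,*
$$\mathbb E\big[(1-e^\varepsilon W)_+\mid y\big]\le(1-e^\varepsilon\rho(y))_++e_0+e_1+d_0+2d_1 .$$

*Proof.* Given $y$, we have $z\sim U_0$. Independently of $z$, couple $z^*\sim U_1$ with $z''\sim g_1^{y,a}$ so that they differ with probability $d_1$. When $A_0(z)=a$, let the trial use $z'=z''$. Put
$$X_0=g_0^{y,a}(z)\,\mathrm{vol}K_0^y,\qquad X_1=g_1^{y,a}(z^*)\,\mathrm{vol}K_1^y .$$
By the definition of TV distance, $\mathbb E(1-X_0)_+\le d_0$ and $\mathbb E(X_1-1)_+\le d_1$.

Outside an event of probability at most $e_0+e_1+d_1$, we have $A_0(z)=A_1(z^*)=a$ and $z'=z^*$. In that case
$$W=\rho(y)\frac{X_0}{X_1}\ge\rho(y)(1-\Delta),\qquad\Delta=\min\big(1,(1-X_0)_++(X_1-1)_+\big).$$
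On the exceptional event set $\Delta=1$, so that $W\ge\rho(y)(1-\Delta)$ always holds. Then $\min(1,e^\varepsilon W)\ge\min(1,e^\varepsilon\rho(y))-\Delta$. Since $\mathbb E\Delta\le e_0+e_1+d_0+2d_1$, the lemma follows. □

### B. An Inverter for Convex Mechanisms

*1) Parameters:* Fix $\eta\in(0,1/100]$ and set
$$v=\eta^22^{-b-\ell},\qquad L=\Big\lceil\log_2\frac{2m^2}{\eta v}\Big\rceil,\qquad h=mL .$$
Note that $v\ge2^{-h}$. Choose $r\in(0,1)$ and $G=\lceil m\log_2(4\sqrt m/r)\rceil$ so that
$$4m^{3/2}r\,2^h\le\frac{\eta}{h+G+1}.$$
Some $r=2^{-O(h)}$ satisfies this. Lemma 1 then gives the following fact.

**(D)** If a convex set $K\subseteq[0,1]^m$ has volume at least $2^{-h}$, then a uniform point of $K$ is $2r$-deep except with probability $\eta/(h+G+1)$.

Finally, set
$$N=\lceil h^2/\eta^2\rceil,\qquad\Gamma=\frac{2G+2}{\eta^2},\qquad N'=\lceil3\Gamma\ln(G/\eta)\rceil,\qquad\zeta=\frac{\eta}{hN+GN'}.$$
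Every call to the sampler uses these values of $r$ and $\zeta$.

*2) Descent:* The sampler does not tell us the density of its output. We use it to define a distribution whose density we know exactly.

Form a binary tree of boxes by repeatedly halving $[0,1]^m$, cycling through the coordinates. The leaves have depth $h$ and are cubes of side $2^{-L}$. Let $K\subseteq[0,1]^m$ be any set, $a$ any point, and $\xi=(\xi_0,\dots,\xi_{h-1})$ a sequence of coins. Give the root the starting point $a$, and process a node $C$ of depth $i<h$ as follows.

1. Run the sampler $N$ times on $K\cap C$ from the node's starting point, with independent coins taken from $\xi_i$.
2. Give each child a *weight*, equal to the fraction of the $N$ points that fall in it.
3. Discard a child of weight zero. Otherwise, its starting point is the first point that fell in it.

Let $g[K,a,\xi](z)$ be $2^h$ times the product of the weights on the path to $z$, and zero inside discarded nodes. Sibling weights sum to one, so **this is a probability density for every $K$, $a$ and $\xi$**.

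To sample it, draw $u=(u_0,\dots,u_{h-1},u_*)$ uniformly from $[0,1)^h\times[0,1)^m$. At depth $i$, enter the first child if $u_i$ is less than its weight, and the second child otherwise. At the leaf, return the point with relative position $u_*$. Call the result $\mathrm{Draw}(K,a,\xi,u)$. Drawing a point and evaluating the density each follow a single path, and need at most $hN$ sampler calls.

For the analysis, let $\mathrm{Draw}^*(K,u)$ be the same procedure with each child $C'$ of $C$ given its exact weight $\mathrm{vol}(K\cap C')/\mathrm{vol}(K\cap C)$. It uses no starting point.

**Lemma 3.** *Let $K$ be convex with $\mathrm{vol}K\ge v$. Let $a\sim U_K$, $\xi$ and $u$ be independent. Then:*

1. *$\mathrm{Draw}^*(K,u)$ is within TV distance $\eta$ of $U_K$.*
2. *$\Pr[\mathrm{Draw}(K,a,\xi,u)\ne\mathrm{Draw}^*(K,u)]\le4\eta$.*
3. *$\mathbb E\,\mathrm{TV}(g[K,a,\xi],U_K)\le5\eta$.*

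*Proof.* (1) The leaf reached by $\mathrm{Draw}^*$ is distributed as the leaf containing a uniform point of $K$. If that point is $\sqrt m\,2^{-L}$-deep, the leaf lies inside $K$. By Lemma 1, this fails with probability at most $2m^22^{-L}/v\le\eta$. The two distributions agree on leaves that lie inside $K$.

(2) Run both descents together. Stop at the first of these events:

- (a) their common node $C$ has $\mathrm{vol}(K\cap C)<2^{-h}$;
- (b) the starting point of their common node $C$ is not $r$-deep in $K\cap C$;
- (c) they enter different children.

The coins $\xi_i,u_i$ are independent of the node reached at depth $i$ and of its starting point. Until we stop, Theorem 1 applies to every call. At a total cost of $hN\zeta\le\eta$, we may therefore treat the sampled points as exactly uniform.

Event (a) implies that the leaf of $\mathrm{Draw}^*$ is not inside $K$, so it has probability at most $\eta$. Given which child each point fell in, the new starting point is uniform on the part of $K$ in its child. By (D), event (b) occurs without (a) with total probability at most $\eta$.

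Event (c) occurs at depth $i$ only if $u_i$ lies between the exact weight and its empirical estimate. Their expected distance is at most $1/(2\sqrt N)\le\eta/h$. So (c) also has total probability at most $\eta$. If we never stop, the two results are equal.

(3) For fixed $a$ and $\xi$, the common value of $u$ couples $g[K,a,\xi]$ with the distribution of $\mathrm{Draw}^*(K,u)$. Combine parts (1) and (2). □

*3) Crossing:* Next we travel from $K_0^y$ to $K_1^y$. Let $t_j=(1+1/m)^{j-G}$ for $0\le j\le G$. Then $t_G=1$ and $t_0\le r/(4\sqrt m)$.

Given an output $y$ and a point $c$, the procedure $\mathrm{Cross}_{01}(y,c)$ sets $a_0=c$. For $j=0,\dots,G-1$ it does the following.

1. Run the sampler $N'$ times on $K_{t_j}^y$ from $a_j$.
2. Apply the dilation $w\mapsto c+(1+1/m)(w-c)$ to each point.
3. Let $a_{j+1}$ be the first image that lies in $K_{t_{j+1}}^y$, or $c$ if there is none.

It returns $a_G$. The procedure $\mathrm{Cross}_{10}$ is the same with $1-t_j$ in place of $t_j$.

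Let $\Theta$ be the set of all the times $t_j$ and $1-t_j$, which includes $0$ and $1$. Call $y$ *balanced* if the slices $K_t^y$ for $t\in\Theta$ have volume at least $v$, and their volumes are within a factor $\Gamma$ of one another.

**Lemma 4.** *Let $F$ be convex, let $y$ be balanced, and let $c$ be uniform on $K_0^y$. Then $\mathrm{Cross}_{01}(y,c)$ is within TV distance $3\eta$ of uniform on $K_1^y$. The symmetric statement holds for $\mathrm{Cross}_{10}$.*

*Proof.* We omit the superscript $y$. Suppose $c$ is $2r$-deep in $K_0$, and take any $c'\in K_1$. By convexity, $K_{t_0}\supseteq(1-t_0)K_0+t_0c'$. So $K_{t_0}$ contains a ball of radius $2r(1-t_0)\ge3r/2$ whose center is within $t_0\sqrt m\le r/4$ of $c$. Hence $a_0$ is $r$-deep in $K_{t_0}$.

Now suppose $a_j$ is $r$-deep in $K_{t_j}$, and treat the sampled points as exactly uniform. If $w'\in K_{t_{j+1}}$, then the segment from $(0,c)$ to $(t_{j+1},w')$ lies in $F^{-1}(y)$. Thus
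$$c+\frac{t_j}{t_{j+1}}(w'-c)\in K_{t_j}.$$
So the whole preimage of $K_{t_{j+1}}$ under the dilation lies in $K_{t_j}$. Its volume is
$$(1+1/m)^{-m}\,\mathrm{vol}K_{t_{j+1}}\ge\frac{\mathrm{vol}K_{t_j}}{e\,\Gamma}.$$
All $N'$ points miss it with probability at most $\eta/G$. Otherwise $a_{j+1}$ is uniform on $K_{t_{j+1}}$, and (D) applies to it.

Over all steps, the misses cost at most $\eta$. The failures of (D), including the one for $c$, cost at most $\eta$. The sampler's errors cost at most $GN'\zeta\le\eta$. □

*4) The inverter:* Let $\sigma$ consist of independent coins $u,\xi,\xi',\xi''$ and independent coins for the two crossing procedures. For fixed $\sigma$, define $I_\sigma$ by
$$\begin{aligned}
A_0(z)&=\mathrm{Draw}\big(K_0^y,\ z,\ \xi,\ u\big)&&\text{where }y=F(0,z),\\
A_1(z)&=\mathrm{Draw}\big(K_0^y,\ \mathrm{Cross}_{10}(y,z),\ \xi,\ u\big)&&\text{where }y=F(1,z),\\
g_0^{y,a}&=g\big[K_0^y,\ a,\ \xi'\big],\\
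g_1^{y,a}&=g\big[K_1^y,\ \mathrm{Cross}_{01}(y,a),\ \xi''\big].
\end{aligned}$$
There is one possible anchor per leaf, and the densities depend only on $(y,a)$ and $\sigma$. So $I_\sigma$ satisfies Definition 5 **whether or not $F$ is convex**.

### C. The Estimator

> **Input:** Black-box access to $F$, a bound $\bar\varepsilon\ge0$, and $\alpha,\beta\in(0,1)$.
> **Output:** A curve $\hat\delta(\cdot)$.
> 1) Set $\eta=\alpha/(100e^{\bar\varepsilon})$ and $R=\lceil8\alpha^{-2}\ln(2/\beta)\rceil$.
> 2) For $k=1,\dots,R$, draw a fresh $\sigma$ and run Fig. 1 with $I_\sigma$ to obtain $W_k$.
> 3) Output $\hat\delta(\varepsilon)=\frac\alpha4+\frac1R\sum_k(1-e^\varepsilon W_k)_+$.

Fig. 2: An estimator for the spectrum of $F$.

**Theorem 6 (Main theorem).** *The algorithm in Fig. 2 runs in time $\mathrm{poly}(m,b,\ell,e^{\bar\varepsilon},1/\alpha)\cdot\log(2/\beta)$. For every seeded mechanism $F$, the following hold with probability at least $1-\beta$.*

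1. ***Soundness.*** *$\hat\delta(\varepsilon)\ge\delta_F(\varepsilon)$ for all $\varepsilon\ge0$.*
2. ***Tightness.*** *If $F$ is convex, then $\hat\delta(\varepsilon)\le\delta_F(\varepsilon)+\alpha$ for all $\varepsilon\in[0,\bar\varepsilon]$.*

*Proof.* A trial makes $O(hN+GN')$ sampler calls, and membership in a slice needs at most one call to $F$. This gives the running time.

Let $\mathcal L(\varepsilon)=\mathbb E_\sigma\mathcal L_{I_\sigma}(\varepsilon)$. We have $(1-e^\varepsilon W)_+=\int_0^1\mathbf 1\{W\le se^{-\varepsilon}\}\,ds$. So by Theorem 3 with $\gamma=\alpha/4$, with probability at least $1-\beta$,
$$\mathcal L(\varepsilon)\le\hat\delta(\varepsilon)\le\mathcal L(\varepsilon)+\alpha/2\qquad\text{for all }\varepsilon\ge0.\tag{2}$$
Theorem 5 applies to every $I_\sigma$. Hence $\mathcal L\ge\delta_F$, which proves soundness.

From now on let $F$ be convex.

**Claim 1.** *With probability at least $1-2\eta$ over $y\sim P_0$, either $\rho(y)<\eta$ or $y$ is balanced.*

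*Proof of Claim 1.* There are $2^b$ outputs, so $P_0(y)\ge\eta2^{-b}$ except with probability $\eta$. Also,
$$\mathop{\mathbb E}_{y\sim P_0}\sum_{t\in\Theta}\frac{P_t(y)}{P_0(y)}\le|\Theta|\le2G+2 .$$
By Markov's inequality, except with probability $\eta$, we have $P_t(y)\le(2G+2)P_0(y)/\eta$ for all $t\in\Theta$.

Suppose both bounds hold and $\rho(y)\ge\eta$. By Theorem 2, $t\mapsto P_t(y)$ is log-concave. Hence $P_t(y)\ge\min(P_0(y),P_1(y))\ge\eta P_0(y)$ for every $t$. The slices at times in $\Theta$ therefore have volume at least $\eta^22^{-b-\ell}=v$, and their ratios are at most $\Gamma$. □

**Claim 2.** *If $y$ is balanced, then $\mathbb E[(1-e^\varepsilon W)_+\mid y]\le(1-e^\varepsilon\rho(y))_++35\eta$, where the expectation is also over $\sigma$.*

*Proof of Claim 2.* The output $y$ is independent of $\sigma$. For each $\sigma$, apply Lemma 2 with the anchor $a^*=\mathrm{Draw}^*(K_0^y,u)$. We average its four error terms over $\sigma$.

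- Lemma 3(2) gives $\mathbb Ee_0\le4\eta$.
- For $z$ uniform on $K_1^y$, the point $\mathrm{Cross}_{10}(y,z)$ is independent of $(\xi,u)$. By Lemma 4, it is within $3\eta$ of uniform on $K_0^y$. So $\mathbb Ee_1\le3\eta+4\eta=7\eta$.
- The anchor $a^*$ depends only on $u$, and is within $\eta$ of uniform on $K_0^y$. Lemma 3(3) gives $\mathbb Ed_0\le\eta+5\eta=6\eta$.
- By Lemma 4, $\mathrm{Cross}_{01}(y,a^*)$ is within $\eta+3\eta$ of uniform on $K_1^y$. It is independent of $\xi''$. So $\mathbb Ed_1\le4\eta+5\eta=9\eta$.

The total is $(4+7+6+2\cdot9)\eta=35\eta$. □

If $\rho(y)<\eta$, then $(1-e^\varepsilon W)_+\le1\le(1-e^\varepsilon\rho(y))_++e^\varepsilon\eta$. Average over $y\sim P_0$, using this bound, the two claims and (1). For $\varepsilon\le\bar\varepsilon$ we obtain
$$\mathcal L(\varepsilon)\le\delta_F(\varepsilon)+(2+35+e^\varepsilon)\eta\le\delta_F(\varepsilon)+\alpha/2 .$$
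Together with (2), this proves tightness. □

## VI. Distributional Differential Privacy

We now apply Theorem 6 to a deterministic mechanism. The estimator only evaluates the mechanism on databases.

**Theorem 7 (DDP estimator).** *Let $\mathcal M:(\mathbb R^p)^n\to\{0,1\}^b$ be a black box, and let $\pi$ have independent admissible rows. There are estimators with the following guarantees. Each holds with probability at least $1-\beta$, simultaneously for all $\varepsilon\in[0,\bar\varepsilon]$.*

1. *For any finite set $\mathcal R$ of triples, $\hat\delta(\varepsilon)\ge\delta_{\mathcal R}(\varepsilon)$. If $\mathcal M$ is convex, then also $\hat\delta(\varepsilon)\le\delta_{\mathcal R}(\varepsilon)+\alpha$. The expected time is $\mathrm{poly}(|\mathcal R|,n,p,b,e^{\bar\varepsilon},1/\alpha,\log(1/\beta))$.*
2. *Let $p=1$ and let $\mathcal M$ be convex. Let $\mathcal R$ contain all triples whose records are multiples of $2^{-d}$ in $[0,1]$. Then both bounds hold with $d$ in place of $|\mathcal R|$ in the running time.*

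*Proof.* (1) For a triple $(i,x,x')$, let $F(t,z)$ be the output of $\mathcal M$ when row $i$ is $(1-t)x+tx'$ and the other rows are $z$. This database is an affine function of $(t,z)$, so $F$ is convex whenever $\mathcal M$ is.

Apply Proposition 2 with TV error $\alpha/(8e^{\bar\varepsilon})$. By Definition 1, this changes the spectrum by at most $\alpha/4$ on $[0,\bar\varepsilon]$. Run Fig. 2 with accuracy $\alpha/2$ and failure probability $\beta/|\mathcal R|$, and add $\alpha/4$. Return the maximum over the triples.

(2) We find a small subset of $\mathcal R$ whose spectrum is within $\alpha/2$ of $\delta_{\mathcal R}$. It then suffices to apply part (1) to this subset with accuracy $\alpha/2$, and add $\alpha/2$.

Fix a row $i$ and $\varepsilon\le\bar\varepsilon$. Write $p_x=P_{i,x}(y)$ and $\delta(x,x')=\delta_{P_{i,x},P_{i,x'}}(\varepsilon)$. By Theorem 2, $p_x$ is log-concave in $x$ for each $y$. We treat $x<x'$. The case $x>x'$ is symmetric, and $\delta(x,x)=0$.

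First, $p_{x'}\ge\min(p_x,p_1)$, so $\min(p_x,e^\varepsilon p_{x'})\ge\min(p_x,e^\varepsilon p_1)$. By (1), $\delta(x,x')\le\delta(x,1)$.

Next, put $\gamma=\alpha/(2(1+\bar\varepsilon)e^{\bar\varepsilon})$. Consider the records
$$s_j=1-2^{-d}\min\big(2^d,\lfloor(1+\gamma)^j\rfloor\big),\qquad j\ge0,$$
of which $O(1+d/\gamma)$ are distinct. One of them, $s$, satisfies $1-x\le1-s\le(1+\gamma)(1-x)$. So $x=\theta s+(1-\theta)$ for some $\theta\in[1-\gamma,1]$.

For an output with $p_1>0$, let $f=\min(p_s/p_1,e^\varepsilon)$. Log-concavity gives the first inequality in
$$\min(p_x/p_1,e^\varepsilon)\ge f^\theta\ge f-\gamma\varepsilon e^\varepsilon .$$
The second is clear for $f\le1$. For $f>1$ it follows from $f-f^\theta\le(1-\theta)f\ln f$.

Multiply by $p_1$, sum over these outputs, and use (1). This gives $\delta(x,1)\le\delta(s,1)+\alpha/2$. So the triples $(i,s_j,1)$ and $(i,1-s_j,0)$ form the required subset. □

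By Proposition 1, the estimator is tight for rounded means, rounded least-squares coefficients with a public design, and rankings by total score. It is also tight for shortest paths and minimum-cost matchings whose costs are linear in the data. Any adaptive sequence of such releases is covered. The estimator is never told which computation the box performs.

## VII. Relative DP and Scope

For a mechanism that adds noise, we need more access than [1] does. The caller must be able to supply the noise vector. It must also be able to give a row a weight $t\in[0,1]$, where $0$ means absent and $1$ means present.

**Corollary 1.** *Let $\mathcal M$ have this interface, admissible noise and $b$-bit outputs. For any finite list of neighboring databases, the guarantees of Theorem 7(1) hold for the largest spectrum of a listed pair, taken in either order. Soundness holds for every $\mathcal M$. Tightness holds if, for each pair, $\mathcal M$ is convex as a function of the differing row's weight and the noise. The expected time is polynomial in the length of the list, the noise dimension, $b$, $e^{\bar\varepsilon}$, $1/\alpha$ and $\log(1/\beta)$.*

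*Proof.* Let $F(t,z)$ be the output with weight $t$ on the differing row and noise $z$. Apply the proof of Theorem 7(1) to $F(t,z)$ and to $F(1-t,z)$. □

A query $\sum_iw_i\phi(x_i)$ is affine in each weight $w_i$, however complicated $\phi$ is. Proposition 1 therefore covers the following mechanisms on such queries, and their adaptive compositions:

- the Laplace and Gaussian mechanisms with rounded outputs;
- the Sparse Vector Technique, including both faulty variants tested in [1];
- noisy max, and the exponential mechanism implemented with Gumbel noise;
- full-batch noisy gradient descent with any loss, if each iterate is rounded and published before it is used.

Hiding intermediate results or subsampling secretly can destroy convexity. The bound then remains valid for the tested pairs, but it may be loose. No claim is made about untested databases, in keeping with the impossibility theorem of [1].

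## References

[1] Y. Lu, M. Magdon-Ismail, Y. Wei, and V. Zikas, "Eureka: A general framework for black-box differential privacy estimators," in *IEEE S&P*, 2024.

[2] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," in *TCC*, 2006.

[3] R. Bassily, A. Groce, J. Katz, and A. Smith, "Coupled-worlds privacy: Exploiting adversarial uncertainty in statistical data privacy," in *FOCS*, 2013.

[4] A. Liu, Y. Lu, L. Xia, and V. Zikas, "How private are commonly-used voting rules?" in *UAI*, 2020.

[5] B. Bichsel, S. Steffen, I. Bogunovic, and M. Vechev, "DP-Sniper: Black-box discovery of differential privacy violations using classifiers," in *IEEE S&P*, 2021.

[6] X. Liu and S. Oh, "Minimax optimal estimation of approximate differential privacy on neighboring databases," in *NeurIPS*, 2019.

[7] T. Kutta, M. Dunsche, Y. Wei, and V. Zikas, "Sequential auditing for f-differential privacy," arXiv:2602.06518, 2026.

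[8] A. Antos, L. Devroye, and L. Györfi, "Lower bounds for Bayes error estimation," *IEEE Trans. Pattern Anal. Mach. Intell.*, 1999.

[9] K. Shi, Q. Wang, and C. Ma, "When are trade-off functions testable from finite samples?" arXiv:2605.10774, 2026.

[10] D. Zhang and D. Kifer, "LightDP: Towards automating differential privacy proofs," in *POPL*, 2017.

[11] G. Barthe, M. Gaboardi, B. Grégoire, J. Hsu, and P.-Y. Strub, "Proving differential privacy via probabilistic couplings," in *LICS*, 2016.

[12] T. Cebere, D. Erb, D. Desfontaines, A. Bellet, and J. Fitzsimons, "Privacy in theory, bugs in practice: Grey-box auditing of differential privacy libraries," arXiv:2602.17454, 2026.

[13] J. T. Wang, S. Mahloujifar, T. Wu, R. Jia, and P. Mittal, "A randomized approach to tight privacy accounting," in *NeurIPS*, 2023.

[14] C. Canonne and R. Rubinfeld, "Testing probability distributions underlying aggregated data," in *ICALP*, 2014.

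[15] A. Gelfand and D. Dey, "Bayesian model choice: Asymptotics and exact calculations," *J. R. Stat. Soc. B*, 1994.

[16] R. Grosse, Z. Ghahramani, and R. Adams, "Sandwiching the marginal likelihood using bidirectional Monte Carlo," arXiv:1511.02543, 2015.

[17] M. Cusumano-Towner and V. Mansinghka, "AIDE: An algorithm for measuring the accuracy of probabilistic inference algorithms," in *NeurIPS*, 2017.

[18] I. Berman, A. Degwekar, R. Rothblum, and P. Vasudevan, "Statistical difference beyond the polarizing regime," in *TCC*, 2019.

[19] M. Jerrum, L. Valiant, and V. Vazirani, "Random generation of combinatorial structures from a uniform distribution," *Theor. Comput. Sci.*, 1986.

[20] R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell, "Reproducibility in learning," in *STOC*, 2022.

[21] M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar, and J. Sorrell, "Stability is stable: Connections between replicability, privacy, and adaptive generalization," in *STOC*, 2023.

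[22] R. Rubinfeld and A. Vasilyan, "Testing distributional assumptions of learning algorithms," in *STOC*, 2023.

[23] M. Dyer, A. Frieze, and R. Kannan, "A random polynomial-time algorithm for approximating the volume of convex bodies," *J. ACM*, 1991.

[24] R. Kannan, L. Lovász, and M. Simonovits, "Random walks and an O\*(n⁵) volume algorithm for convex bodies," *Random Struct. Algorithms*, 1997.

[25] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[26] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, 1973.

[27] P. Massart, "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality," *Ann. Probab.*, 1990.

## Appendix A: Proof of the Lower Bounds

*Proof of Theorem 4.* Let $k=2^{b-1}$. Split $B=[0,1]$ into $k$ equal intervals, and let $j(z)\in[k]$ be the index of the interval containing $z$. Let $\varphi:[2k]\to\mathcal O$ and $\psi:[k]\to[k]$ be independent uniform bijections.

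We define three mechanisms. All of them output $\varphi(j(z))$ when $t<1/2$. When $t\ge1/2$,
$$F_1=\varphi(j(z)),\qquad F_2=\varphi(k+j(z)),\qquad F_3=\varphi(\psi(j(z))).$$
The mechanisms $F_1$ and $F_2$ are convex. Each preimage under $F_3$ is a union of at most two rectangles. For every $\varepsilon$, the spectra of $F_1$ and $F_3$ equal $0$, and that of $F_2$ equals $1$. So the estimator distinguishes $F_2$ from $F_1$ in case 1, and from $F_3$ in case 2, with advantage at least $1/3$.

Suppose it makes $q$ calls. We may assume $q\le k$. Fix its coins and a sequence of $q$ distinct answers. These determine its queries. Let $Z=2k(2k-1)\cdots(2k-q+1)$ be the number of such sequences.

*Case 1.* The hidden indices $j(z)$ are distinct with probability at least $1-q^2/k$. When they are, $\varphi$ is evaluated at distinct arguments. So the fixed answer sequence has probability at least $(1-q^2/k)/Z$ under both $F_1$ and $F_2$.

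*Case 2.* A query amounts to a side of $t=1/2$ and an index, and we may assume that no query is repeated. Under $F_2$, the answer sequence has probability $1/Z$. Under $F_3$, the arguments of $\varphi$ are distinct unless $\psi$ maps an index queried on the right to one queried on the left. This has probability at most $q^2/k$. So the sequence has probability at least $(1-q^2/k)/Z$.

Summing over the $Z$ sequences shows that, in each case, the two views are within TV distance $q^2/k$. Hence $q^2\ge k/3=2^b/6$. □

## Appendix B: Proofs of the Geometric Facts

*Proof of Lemma 1.* Let $r'=r\sqrt m$, and let $e$ be one of the $2m$ signed coordinate vectors. By convexity, the set $\{z\in K:z+r'e\notin K\}$ meets each line parallel to $e$ in a set of length at most $r'$. Its volume is therefore at most $r'$.

If $z\in K$ lies in none of these $2m$ sets, then $K$ contains the convex hull of the points $z+r'e$. This hull contains the ball of radius $r$ around $z$. □

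*Proof of Proposition 2.* Take $B_0$, $V$ and $\Lambda$ from the definition of admissibility, with error $\eta/2$, and absorb the affine map into the mechanism. Let $k=\lceil\max(1,2\Lambda,2\Lambda^2/\eta)\rceil$ and
$$B=\{(z,w)\in B_0\times[0,1]^k:\ w_i\le1-V(z)/k\text{ for all }i\}.$$
This set is convex because $V$ is convex. Under $U_B$, the density of $z$ is proportional to $(1-V(z)/k)^k$. Since $V/k\le1/2$,
$$e^{-V-\Lambda^2/k}\le(1-V/k)^k\le e^{-V}.$$
So the distribution of $z$ is within TV distance $\Lambda^2/k\le\eta/2$ of the one proportional to $e^{-V}$. Also, $\mathrm{vol}B\ge e^{-2\Lambda}\,\mathrm{vol}B_0$.

To sample $U_B$, draw $z$ from the density proportional to $e^{-V}$ and accept it with probability $e^{V(z)}(1-V(z)/k)^k\ge e^{-\eta/2}$. Then draw $w$ uniformly from $[0,1-V(z)/k]^k$.

The new mechanism ignores $w$. Affine substitution, adding unused coordinates and restricting to $B$ all preserve the convexity of preimages. □
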